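# How Many Captions Can Be Missing? Sharp Limits on Identifying Vision and Language Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie et al. (2025) prove that textual concepts, visual concepts and the graph between them are identifiable from text-image pairs. Their theorem needs every combination of textual concepts to occur and to be fitted exactly. We determine how far this can be relaxed when a worst-case fraction $\varepsilon$ of the combinations is missing or misfitted. We keep their other conditions and require sufficient variability on the remaining captions.

For binary concepts with at most $k\ge3$ parents per visual concept, there are three sharp thresholds. Exact identification is guaranteed precisely when $\varepsilon<2^{2-k}(1-2^{1-k})$. Recovery of the graph is guaranteed precisely when $\varepsilon<1/2$. In between, at $\varepsilon=\lambda/\sqrt k$ with $k\to\infty$, the worst-case error of a concept converges to an explicit Gaussian profile that reaches chance level at $\lambda=\sqrt{2/\pi}$.

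We also construct two models that satisfy all the original hypotheses and lie within total variation distance $O(1/\sqrt k)$. Yet no textual concept of the second can be predicted with accuracy above $1/2+o(1)$ from $o(k)$ textual concepts of the first.

## 1 Introduction

A text-to-image model can be edited one concept at a time only if its internal concepts match the true ones. Xie et al. (2025) give conditions that force this match. In their model, discrete textual concepts generate continuous visual concepts through a bipartite graph. Variation across captions identifies the visual concepts. A *non-subset* condition on the graph then identifies the textual concepts.

The second step uses every combination of textual concepts, and no dataset or trained model covers them all. This leads to our question:

*What fraction of concept combinations can be missing or misfitted before the concepts are lost, and how does it depend on the graph?*

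We answer it by reducing identification to vertex isoperimetry. A child of a textual concept forces that concept to keep its meaning across any two contexts that the child cannot distinguish. The meaning can therefore change only across a vertex cut made of unfitted captions. The smallest cut decides exact identification, and the sparsest cut decides approximate identification.

For binary concepts and in-degree at most $k\ge3$, with the visual concepts identified, the worst case is as follows.

| Target | Threshold for $\varepsilon$ | Result |
|---|---|---|
| Each concept, exactly | $2^{2-k}(1-2^{1-k})$ | Theorem 4.4 |
| Each concept, better than chance by a constant | $\sim\sqrt{2/(\pi k)}$ as $k\to\infty$ | Theorem 4.6 |
| The graph | $1/2$ | Proposition 4.2 |

We also give results for each individual graph and any common alphabet size. Section 5 shows that all concepts can fail together while the graph and the visual concepts are recovered perfectly.

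## 2 Related Work

**Discrete latent variables.** Kivva et al. (2021) identify discrete latent variables under the non-subset condition when all configurations have positive probability. They also show that their nondegeneracy assumption cannot simply be dropped. Xie et al. (2025) combine this result with nonlinear ICA (Hyvärinen et al., 2019; Kong et al., 2022).

Zhang et al. (2026), again under full support, recover the graph from the sets of measurements that distinguish two configurations. They recover the levels of a variable as connected components, and our context graph is a variant of that construction. Gu et al. (2026) allow missing configurations, but assume linear means and require all single-feature configurations to occur. In dictionary learning, Garfinkle & Hillar (2019) use an equivalent of the non-subset condition to prove stability under additive noise.

Table 1: **Related work on identifying discrete concepts.**

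| Work | Nonparametric conditionals | Missing combinations | Sharp tolerance to them |
|---|---|---|---|
| Kivva et al. (2021) | ✓ | × | × |
| Xie et al. (2025) | ✓ | × | × |
| Zhang et al. (2026), Corollary 1 | ✓ | × | × |
| Gu et al. (2026) | × | ✓ | × |
| This work | ✓ | ✓ | ✓ |

**Isoperimetry.** Our tools are classical. Harper (1966; 1999) treats vertex isoperimetry in the cube and in Hamming graphs. Lemma D.3 is a Gaussian form of these results, proved by an induction in the style of Bobkov (1997). Its analytic step is a case of a theorem of Mikulincer & Shenfeld (2022). For minimum cuts we use compression and Kneser's theorem. The role of subgroups in such cuts is known from Hamidoune (1984).

## 3 Problem Formulation

**Notations.** There are $m\ge2$ textual concepts $z=(z_1,\dots,z_m)\in\Omega:=\mathbb Z_q^m$, where $q\ge2$, and $d$ visual concepts $v\in\mathbb R^d$. A bipartite graph $\mathcal G$ gives each visual concept $n$ its parents $\mathrm{Pa}(n)\subseteq[m]$ and each textual concept $i$ its children $\mathrm{Ch}(i)\subseteq[d]$. The *in-degree* is $\max_n|\mathrm{Pa}(n)|$. Unless stated otherwise, $\mu$ is the uniform probability measure on the space at hand. The standard normal distribution function and density are $\Phi$ and $\varphi$.

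**Data-generating processes.** As in Xie et al. (2025), a model $\theta$ generates a caption $\mathbf t$ and an image $\mathbf i$ by
$$z\sim p(z),\qquad v\sim p(v\mid z),\qquad \mathbf t=g^T(z),\qquad \mathbf i=g^I(v).$$

**Condition 3.1 (Admissibility).**

- i [Invertibility]: $g^T$ is a bijection onto the caption set, and $g^I$ is a diffeomorphism onto its image.
- ii [Conditional Independence]: $p(v\mid z)=\prod_n p_n(v_n\mid z_{\mathrm{Pa}(n)})$, with smooth positive factors.
- iii [Non-degeneracy]: $p(z)>0$ on $\Omega$, and each map $y\mapsto p_n(\cdot\mid y)$ is injective.
- iv [Non-Subset]: $\mathrm{Ch}(i)\not\subseteq\mathrm{Ch}(j)$ for $i\ne j$. Equivalently, $\bigcap_{n\in\mathrm{Ch}(i)}\mathrm{Pa}(n)=\{i\}$ for all $i$.

**Condition 3.2 (Sufficient Variability on $S\subseteq\Omega$).** Let $w(v,z)\in\mathbb R^{2d}$ list the first and second derivatives of $\log p_n(v_n\mid z_{\mathrm{Pa}(n)})$ in $v_n$, for $n\in[d]$. For every $v$, the differences $w(v,z)-w(v,z')$ with $z,z'\in S$ span $\mathbb R^{2d}$.

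**Interpretation & discussion.** With $S=\Omega$, these are Conditions 4.2 and 4.3 of Xie et al. (2025). Their no-twins condition follows from iv. Their maximality condition follows from iii. Indeed, suppose a concept is split into two parts that have different children and neither of which determines it. Then some child depends on only one part, which contradicts injectivity.

All models below are admissible. Appendix F treats unequal alphabets and non-uniform weights.

## 4 Identification Theory

**Definition 4.1 (Fit).** Let $\theta$ and $\hat\theta$ have the same $q,m,d$ and caption set, and write $\hat z:=(\hat g^T)^{-1}(g^T(z))$. We say that $\hat\theta$ *fits $\theta$ on* $S\subseteq\Omega$ if:

- (a) for every $z\in S$, the two models give the same image distribution for the caption $g^T(z)$;
- (b) after reindexing, each $\hat v_n$ is an invertible function of $v_n$.

It is an *$\varepsilon$-fit* if $\mu(S)\ge1-\varepsilon$. It is *regular* if both models satisfy Condition 3.2 on the fitted captions.

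**Interpretation & discussion.** If $\theta$ satisfies Condition 3.2 on $S$, then (a) implies (b). This is the known visual identification result (Kong et al., 2022; Xie et al., 2025, Lemma A.1). Our upper bounds therefore apply to every admissible model that matches the data on a sufficiently variable $S$.

The captions outside $S$ may be absent from the data or fitted wrongly. The measure $\mu$ only counts them, so the concepts may be arbitrarily dependent under $p(z)$.

By (a), (b) and injectivity, all $z,z'\in S$ and $n\in[d]$ satisfy
$$z_{\mathrm{Pa}(n)}=z'_{\mathrm{Pa}(n)}\iff \hat z_{\widehat{\mathrm{Pa}}(n)}=\hat z'_{\widehat{\mathrm{Pa}}(n)}.\tag{1}$$
Both sides say that visual concept $n$ has the same law under the two captions.

**Proposition 4.2 (Graph Identification).** *If $\varepsilon<1-1/q$, every $\varepsilon$-fit has the true graph, up to reindexing the textual concepts. At $\varepsilon=1-1/q$, some model of in-degree 3 has a regular fit with a non-isomorphic graph.*

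Whenever the graphs agree, we match textual concepts by their children.

**Definition 4.3 (Error, Contexts and Isolation).** Fix a textual concept $i$. Its *error* is
$$\mathrm{err}_i:=\min_\sigma\ \mu\{z\in S:\hat z_i\ne\sigma(z_i)\},$$
where $\sigma$ ranges over permutations of $\mathbb Z_q$.

Let $V:=[m]\setminus\{i\}$, and let $X_n:=\mathrm{Pa}(n)\setminus\{i\}$ for $n\in\mathrm{Ch}(i)$. A *context* is a point $x\in\mathbb Z_q^V$. Two contexts are *adjacent* if they agree on some $X_n$. For a set $A$ of contexts, let $N(A)\supseteq A$ consist of the contexts adjacent to a member of $A$. Put
$$\partial A:=N(A)\setminus A,\qquad h_i:=\min_{0<\mu(A)\le1/2}\frac{\mu(\partial A)}{\mu(A)}.$$

The *isolation number* $s_i$ is the least number of children whose parent sets intersect in exactly $\{i\}$.

**Interpretation & discussion.** The error counts only captions that are fitted exactly. It vanishes exactly when $z_i$ is identified component-wise on $S$.

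The non-subset condition says that $s_i$ is finite, and $s_i=1$ means that $i$ has a pure child. In that case (1) gives $\mathrm{err}_i=0$ for all $\varepsilon<1-1/q$. If the in-degree is at most $k$, then $s_i\le k$: take one child of $i$, and for each of its other parents take a child of $i$ that omits that parent.

**Theorem 4.4 (Exact Identification).** *Suppose $i$ has no pure child, and define*
$$c_i:=\min_W\Big[\mu\{x: x_{X_n\cap W}=0\text{ for some }n\in\mathrm{Ch}(i)\}-q^{-|W|}\Big],\tag{2}$$
*where $W$ ranges over the subsets of $V$ that meet every $X_n$.*

- *(a) Every $\varepsilon$-fit with $\varepsilon<\min\{2c_i/q,\,1-1/q\}$ has $\mathrm{err}_i=0$.*
- *(b) Every model on this graph has a $(2c_i/q)$-fit with the same graph and $\mathrm{err}_i>0$.*
- *(c) Over graphs of in-degree at most $k$, where $k\ge2$, the minimum of $2c_i/q$ is $4q^{-k}(1-q^{1-k})$. For $k\ge3$, a regular fit with $\mathrm{err}_i>0$ exists at this value of $\varepsilon$.*

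**Theorem 4.5 (Approximate Identification).**

- *(a) Every $\varepsilon$-fit with $\varepsilon<1-1/q$ satisfies*
$$\mathrm{err}_i\le 4\varepsilon/h_i\le5\sqrt{s_i}\,\varepsilon.$$
- *(b) If $h_i\le1/2$, every model on the graph has, for some $\varepsilon\in(0,\frac1{2q}]$, an $\varepsilon$-fit with $\mathrm{err}_i\ge\varepsilon/(2h_i)$.*

For binary concepts we determine the limiting trade-off, including its constant.

**Theorem 4.6 (Gaussian Profile).** *Let $q=2$. For $\varepsilon<1/2$, let $E_k(\varepsilon)$ be the supremum of $\mathrm{err}_i$ over all models of in-degree at most $k$, all concepts $i$ and all $\varepsilon$-fits. For every $\lambda>0$,*
$$\lim_{k\to\infty}E_k\Big(\frac{\lambda}{\sqrt k}\Big)=\begin{cases}\Phi\Big(-\sqrt{\ln\dfrac{2}{\pi\lambda^2}}\Big),&\lambda<\sqrt{2/\pi},\\[2mm] 1/2,&\lambda\ge\sqrt{2/\pi}.\end{cases}$$
*The limit is the same if only regular fits are allowed.*

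**Proof sketch.** Fix the value of $z_i$ and colour each fitted context by $\hat z_i$. By (1), adjacent contexts have the same colour, so the unfitted contexts separate the colours. Conversely, any cut gives a fit: exchange two values of $z_i$ on one side and discard the boundary.

The context graph is an abelian Cayley graph, and Kneser's theorem gives its minimum cut (2). It also contains a product of $s_i$ complete graphs, which bounds its expansion from below. Appendices A–D give the full proofs.

**Theoretical contribution.** At $\varepsilon=0$ we recover the theorem of Xie et al. (2025) for a common alphabet. That theorem treats all non-subset graphs alike, including nearly complete ones. For $\varepsilon>0$, the quantities $c_i$ and $h_i$ separate these graphs.

**Practical implications.** A correct graph does not certify correct concepts. A small isolation number does bound the error by a constant multiple of $\varepsilon$, however many concepts there are. This gives a quantitative reason to prefer sparse connections between textual and visual concepts.

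## 5 Losing All Concepts at Once

### 5.1 Model Design

**Graph.** Fix $s\ge3$ and $m>2s$. Divide $K:=[2s]$ into pairs $P_l:=\{2l-1,2l\}$. Create a visual concept $(i,l)$ for each $l\in[s]$ and each $i\in P_l\cup([m]\setminus K)$, with
$$\mathrm{Pa}(i,l):=\{i\}\cup(K\setminus P_l).$$

**Relabelling.** Let $u_l(z)$ be the indicator that $z_{2l-1}-z_{2l}\in\{0,\dots,\lfloor q/2\rfloor-1\}$, and let $U:=\sum_lu_l$. Under $\mu$, the variable $U$ is binomial with parameters $s$ and $\lfloor q/2\rfloor/q$. For an integer $0<\ell<s$, put
$$S:=\{U\ne\ell\},\qquad \hat z:=z+\mathbb 1\{U<\ell\}\,(1,\dots,1).\tag{3}$$
Each visual concept sees all pairs but one. On $S$ it can therefore tell whether $U<\ell$ and undo the shift.

### 5.2 Guarantees

**Theorem 5.1 (Simultaneous Failure).** *This graph has in-degree $2s-1$, and $s_i\le s$ for all $i$. It carries a model with uniform $p(z)$ and a regular fit given by (3), with the same graph and the same $g^I$. Put $\varepsilon:=\mu(U=\ell)$. The two text-image distributions are within total variation distance $\varepsilon$, and*
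$$\mathrm{err}_i=\min\{\mu(U<\ell),\,\mu(U>\ell)\}\qquad\text{for every }i\in[m].$$

*Suppose further that $q=2$, $s$ is even and $\ell=s/2$. Then $\varepsilon\le\sqrt{2/(\pi s)}$. For $z$ uniform on $S$, each $\hat z_i$ is independent of $z_i$. As $s\to\infty$, no function of a fixed set of $o(s)$ true textual concepts predicts $\hat z_i$ with accuracy above $1/2+o(1)$.*

Both models satisfy every hypothesis of Xie et al. (2025), including full support. Their theorem therefore has no stability bound in total variation that is uniform over graphs. Taking $\ell$ near the mean of $U$ also shows that the order $\sqrt{s_i}$ in Theorem 4.5 is optimal for every $q$.

## 6 Examples

Table 2 evaluates the results for $64$ binary concepts. The last column is the least $\varepsilon$ at which a concept can have positive error.

Table 2: **Three graphs that satisfy the non-subset condition.**

| Parent sets | $s_i$ | Threshold |
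|---|---|---|
| Every concept has a pure child | 1 | none below $1/2$ |
| Rows and columns of an $8\times8$ grid | 2 | $127/8192\approx1.55\%$ |
| All sets omitting one concept | 63 | $126$ captions out of $2^{64}$ |

In the last row, the bracket in (2) equals $|W|2^{-|W|}$, which is smallest at $|W|=63$. On the graph of Section 5 with $s=30$, removing less than $14.5\%$ of the captions can put all $64$ concepts at chance level.

## 7 Conclusion

We have determined how much of the caption space the identification theorem of Xie et al. (2025) needs in the worst case. For binary concepts, exact identification, approximate identification and graph recovery fail at the scales $2^{-k}$, $k^{-1/2}$ and $1$.

**Limitations:** the results concern population distributions and an exact fit on $S$. The missing set is adversarial, so a well-placed set of captions may be far smaller and still suffice. The limiting profile is proved only for binary concepts. For larger alphabets, we determine the worst-case ratio of error to $\varepsilon$ up to constant factors.

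## A Fits and Cuts

**Lemma A.1 (Relabelling).** *Let $\theta$ be a model, $\hat{\mathcal G}$ a non-subset graph and $\psi$ a permutation of $\Omega$. Suppose there are bijections $\tau_n:\mathbb Z_q^{\mathrm{Pa}(n)}\to\mathbb Z_q^{\widehat{\mathrm{Pa}}(n)}$ with*
$$\psi(z)_{\widehat{\mathrm{Pa}}(n)}=\tau_n(z_{\mathrm{Pa}(n)})\qquad\text{for all }z\in S.$$
*Then $\theta$ has a fit on $S$ with graph $\hat{\mathcal G}$, the same $g^I$, the same caption distribution, and $\hat z=\psi(z)$. The fit is regular if $\theta$ satisfies Condition 3.2 on $S$.*

*Proof.* Set $\hat g^T:=g^T\circ\psi^{-1}$, $\hat p(\psi(z)):=p(z)$ and $\hat p_n(\cdot\mid\tau_n(y)):=p_n(\cdot\mid y)$. This model is admissible, and $\hat p(v\mid\psi(z))=p(v\mid z)$ for $z\in S$. ∎

**Lemma A.2 (From Cuts to Fits).** *For every model, concept $i$ and set $A$ of contexts, there is an $\varepsilon$-fit with the same graph such that*
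$$\varepsilon=\tfrac2q\,\mu(\partial A),\qquad \mathrm{err}_i\ge\tfrac2q\min\{\mu(A),\,1-\mu(N(A))\}.$$

*Proof.* Write $z=(z_i,x)$. Let $S$ omit the points with $z_i\in\{0,1\}$ and $x\in\partial A$. Let $\psi$ exchange the values $0$ and $1$ of $z_i$ when $x\in A$.

For $n\in\mathrm{Ch}(i)$, let $\tau_n$ make this exchange when $x_{X_n}$ is the restriction of a member of $A$. That condition holds for $x\in A$ and fails for $x\notin N(A)$. For other $n$, let $\tau_n$ be the identity. Lemma A.1 now applies.

For each $z_i\in\{0,1\}$, the value of $\hat z_i$ on $A$ differs from its value outside $N(A)$. Any $\sigma$ is therefore wrong on one of these two sets. ∎

**From fits to cuts.** Consider an $\varepsilon$-fit with the true graph. For $a\in\mathbb Z_q$, put $S_a:=\{x:(a,x)\in S\}$ and $\varepsilon_a:=1-\mu(S_a)$. Then $\sum_a\varepsilon_a\le q\varepsilon$.

Colour $x\in S_a$ by the value of $\hat z_i$ at $(a,x)$. By (1), adjacent contexts in $S_a$ have the same colour. Hence every union $A$ of colour classes of $S_a$ satisfies
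$$\partial A\cap S_a=\emptyset,\qquad\text{and so}\qquad\mu(\partial A)\le\varepsilon_a.\tag{4}$$

**Lemma A.3 (Variability).** *Fix a non-subset graph. Suppose there are real functions $\alpha_n,\beta_n$ of $z_{\mathrm{Pa}(n)}$ such that the $2d+1$ functions $1,\alpha_n,\beta_n$ are linearly independent on $S$. Then the graph carries a model with uniform $p(z)$ that satisfies Condition 3.2 on $S$.*

*Proof.* Perturb each $\alpha_n$ slightly to make it injective, and add a constant to each $\beta_n$ to make it positive. Linear independence persists. Take $g^I$ to be the identity and
$$p_n(v_n\mid z_{\mathrm{Pa}(n)})\propto\exp(\alpha_nv_n-\beta_nv_n^2/2).$$
The entries of $w$ are $\alpha_n-\beta_nv_n$ and $-\beta_n$. For fixed $v$, no nontrivial linear combination of them is constant on $S$. This is Condition 3.2. ∎

To apply the lemma, fix a nonzero function $\chi:\mathbb Z_q\to\mathbb R$ with mean zero, and write $\chi_J:=\prod_{j\in J}\chi(z_j)$. These *monomials* are nonzero and pairwise orthogonal on a full product space.

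## B Proof for Proposition 4.2

**Step 1: Identification.** We adapt the counting argument of Kivva et al. (2021). For $J\subseteq[d]$, let $r:=|\bigcup_{n\in J}\mathrm{Pa}(n)|$. Since $\mu(S)>1/q$, the number of values that these $r$ concepts jointly take on $S$ lies in $(q^{r-1},q^r]$. By (1), this number is the same in both models, so $r$ is too.

Now $m-r$ counts the concepts whose children all lie outside $J$. Möbius inversion recovers the family of child sets from these counts.

**Step 2: Sharpness.** Take $m=6$, with one visual concept for each pair $e\subset\{3,4,5,6\}$. Its parents are $e$ and one of the concepts $1,2$. Let $\mathrm{Ch}(1)=\{34,56\}$ in $\mathcal G$ and $\mathrm{Ch}(1)=\{34,45,56\}$ in $\hat{\mathcal G}$. In each graph, the remaining pairs are the children of concept $2$. Both graphs are non-subset, and only $\mathcal G$ has a concept with two children.

Let $S:=\{z_1=z_2\}$, which has measure $1/q$. Give visual concept $e$ the monomials $\chi_e$ and $\chi_{\mathrm{Pa}(e)}$. On $S\cong\mathbb Z_q^5$ these are twelve distinct nonconstant monomials, so Lemma A.3 applies. Finish with Lemma A.1, where $\psi$ is the identity and $\tau_e$ renames the third parent. ∎

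## C Proof for Theorem 4.4

Put $B:=\bigcup_{n\in\mathrm{Ch}(i)}\{x:x_{X_n}=0\}$, so that $N(A)=A+B$. Put $H_W:=\{x:x_W=0\}$.

The bracket in (2) equals $\mu(\partial H_W)$. The set $N(H_W)$ is a proper subset of $\mathbb Z_q^V$ exactly when $W$ meets every $X_n$. Part (b) therefore follows from Lemma A.2 with $A=H_W$.

**Step 1: If $A\ne\emptyset$ and $N(A)\ne\mathbb Z_q^V$, then $\mu(\partial A)\ge c_i$.**

Order $\mathbb Z_q$ as $0<\dots<q-1$. To *compress* $A$ in direction $j$, replace its intersection with each line in direction $j$ by the initial segment of the same size.

We claim that this does not increase $|N(A)|$. Write $N(A)=\bigcup_nN_n(A)$, where $N_n(A)$ consists of the contexts that agree with a member of $A$ on $X_n$. Fix a line in direction $j$.

- If $j\notin X_n$, then $N_n(A)$ contains all or none of the line, and compression does not change which.
- If $j\in X_n$, the trace of $N_n(A)$ on the line is the union of the traces of $A$ on certain parallel lines. After compression, it is an initial segment whose size is that of the largest of those traces.

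So each trace becomes an initial segment that is no larger than before. Initial segments are nested, so their union is no larger than the old union. This proves the claim.

A compression that changes $A$ lowers the sum of all coordinates of its points. We may therefore assume that $A$ is a down-set. Then $D:=N(A)$ is also a down-set.

Let $H:=\{\eta:D+\eta=D\}$, and suppose $\eta\in H$ has $\eta_j\ne0$. The counts $\nu(r):=|\{x\in D:x_j=r\}|$ are non-increasing in $r$ and have period $\gcd(\eta_j,q)<q$, so they are constant. The slices of $D$ in direction $j$ are nested, so they are equal. Hence $H$ contains the $j$th unit vector. It follows that $H=H_W$ for some $W$.

Kneser's theorem (Tao & Vu, 2006, Theorem 5.5) states that nonempty finite subsets $A,B$ of an abelian group satisfy
$$|A+B|\ge|A+H|+|B+H|-|H|,$$
where $H$ is the stabilizer of $A+B$. This gives $|\partial A|\ge|\partial H_W|$. A translate of $N(H_W)=B+H$ lies in $D\ne\mathbb Z_q^V$, so $W$ meets every $X_n$. Thus $\mu(\partial A)\ge c_i$.

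**Step 2: For any $y^n\in\mathbb Z_q^{X_n}$, the union of the cylinders $\{x_{X_n}=y^n\}$, $n\in\mathrm{Ch}(i)$, has measure greater than $c_i$.**

This is an analogue of Rogers' sieving theorem (see Halberstam & Roth, 1966). Each cylinder meets a line in direction $j$ in nothing, one point or the whole line. Reset $y^n_j$ to $0$ whenever $j\in X_n$. This preserves those types and makes the single points coincide, so the union does not grow.

After doing this for every $j$, the union is $B$. Taking $W=V$ in (2) shows that $\mu(B)>c_i$.

**Step 3: Proof of (a).** The graphs agree by Proposition 4.2. Call a value $a$ *matched* if $S_a$ uses exactly one colour and no other $S_{a'}$ uses that colour. We show that every unmatched $a$ has $\varepsilon_a\ge c_i$.

- If $S_a$ is empty, then $\varepsilon_a=1$.
- If $S_a$ uses at least two colours, apply (4) and Step 1 to one colour class.
- Otherwise $S_a$ uses a single colour $b$, and some $z'\in S$ has $z'_i\ne a$ and $\hat z'_i=b$. Fix $n\in\mathrm{Ch}(i)$. By (1), every $z\in S$ with $z_i=a$ has $\hat z_{X_n}\ne\hat z'_{X_n}$. So $\hat z_{\mathrm{Pa}(n)}$ takes fewer than $q^{|X_n|}$ values on these $z$. By (1) again, so does $z_{X_n}$. Thus $S_a$ misses a cylinder for every $n$, and Step 2 applies.

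Since $\sum_a\varepsilon_a<2c_i$, at most one value is unmatched. Such a value can use only the one colour left over by the others. Hence $\mathrm{err}_i=0$.

**Step 4: The lower bound in (c).** Put $\rho:=q^{1-k}$. We must show that $c_i\ge2\rho(1-\rho)$.

Fix $W$ as in (2). The sets $X_n\cap W$ are nonempty, have size at most $k-1$, and have empty intersection. Choose a minimal subfamily $R_1,\dots,R_r$ with empty intersection, so that $r\ge2$. The event $F_l:=\{x_{R_l}=0\}$ has measure $\alpha_l\in[\rho,1/2]$. The bracket in (2) is at least the probability $\Delta$ that some but not all of the $F_l$ occur.

If $r=2$, the two events are independent, and
$$\Delta=\alpha_1+\alpha_2-2\alpha_1\alpha_2\ge2\rho(1-\rho).$$

Let $r\ge3$. By minimality, there is an element $j_l$ lying in all the sets except $R_l$. On $F_l\cap\{x_{j_l}\ne0\}$, only $F_l$ occurs. Hence $\Delta\ge(1-1/q)\sum_l\alpha_l$. This is at least $2\rho$ unless $r=3$, $q=2$ and every $\alpha_l$ equals $\rho$.

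In that remaining case $\rho\le1/4$, because $R_1$ contains $j_2$ and $j_3$. When three indicators are not all equal, exactly two pairs of them differ. Therefore
$$\Delta=\frac12\sum_l\sum_{l'\ne l}\mu(F_{l'}\setminus F_l)=\frac\rho2\sum_l\sum_{l'\ne l}\big(1-2^{-|R_l\setminus R_{l'}|}\big).$$
For fixed $l$, the two sizes $|R_l\setminus R_{l'}|$, say $a$ and $b$, satisfy $a,b\ge1$ and $a+b\ge k-1$. So
$$2^{-a}+2^{-b}\le\tfrac12+2^{1-a-b}\le\tfrac12+2\rho.$$
It follows that $\Delta\ge\frac94\rho-3\rho^2\ge2\rho(1-\rho)$.

**Step 5: Attainment.** Let the textual concepts be the cells of a $k\times k$ grid, and let the parent sets be its rows and columns. Take $i=(1,1)$, and let $W$ consist of the other cells in its row and column. The bracket in (2) then equals $2\rho(1-\rho)$.

Let $k\ge3$. The set $S$ from Lemma A.2 contains the subcube $\{z_{(1,2)}=z_{(2,1)}=1\}$. Call all other cells *free*. Give each row and column two monomials:

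- the monomial of any two free cells that it contains;
- a degree-one monomial, using cell $(r,r)$ for row $r$, cell $(3,c)$ for column $c\le2$, and cell $(1,c)$ for column $c\ge3$.

These are distinct nonconstant monomials in free cells, so together with $1$ they are linearly independent on $S$. Lemmas A.3 and A.1 give a regular fit. ∎

## D Proofs for Theorems 4.5 and 4.6

For $\delta>0$, put $T_\delta(a):=\Phi(\Phi^{-1}(a)+\delta)$, with $T_\delta(0)=0$ and $T_\delta(1)=1$. Its derivative is $\exp(-\delta\Phi^{-1}(a)-\delta^2/2)$, so it is increasing and concave.

### D.1 The isoperimetric inequality

The first lemma is the one-dimensional, two-atom case of Theorem 2 in the revised version of Mikulincer & Shenfeld (2022). We include an elementary proof.

**Lemma D.1.** *If $a<b$, $t\in[0,1]$ and $\Phi(w)=(1-t)\Phi(a)+t\Phi(b)$, then*
$$(1-t)\varphi(a)+t\varphi(b)\ge e^{-(b-a)^2/8}\varphi(w).$$

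*Proof.* As a function of $w\in[a,b]$, the left side equals $\alpha+\beta\Phi(w)$ for some constants $\alpha,\beta$. Put $r:=(\alpha+\beta\Phi)/\varphi>0$. Then
$$r(a)=r(b)=1,\qquad r'=\beta+wr,\qquad r''=r+wr'.$$
Every critical point of $r$ is thus a strict local minimum. So there is exactly one, with value $r_0<1$, and $r'$ is negative before it and positive after it.

For $y\in(r_0,1]$, let $w_-<w_+$ be the two solutions of $r(w)=y$, and put $L(y):=w_+-w_-$. Then $r'(w_+)+|r'(w_-)|=yL$, so
$$L'(y)=\frac1{r'(w_+)}+\frac1{|r'(w_-)|}\ge\frac4{yL}.$$
Integrating $(L^2)'\ge8/y$ gives $(b-a)^2\ge8\ln(1/r_0)$. ∎

**Lemma D.2.** *Let $\xi$ be a random variable with values in $[0,M]$, where $M\le1$, and put $\delta':=\delta e^{-\delta^2/8}$. Then*
$$\mathbb E\max\{T_\delta(\xi),M\}\ge T_{\delta'}(\mathbb E\xi).$$

*Proof.* The cases $M\in\{0,1\}$ are trivial, so let $M=\Phi(u)$. If $\mathbb E\xi\le\Phi(u-\delta)$, then $M\ge T_\delta(\mathbb E\xi)$ and we are done. Otherwise $\mathbb E\xi=G(u)$, where
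$$G(y):=(1-t)\Phi(y-\delta)+t\Phi(y)$$
for some $t\in[0,1]$.

Let $\Lambda$ be the affine function that agrees with $T_\delta$ at $\Phi(u-\delta)$ and at $\Phi(u)$. Between these points, $\Lambda\le T_\delta$ by concavity. To their left, $\Lambda\le M$. The left side of the lemma is therefore at least $\Lambda(\mathbb E\xi)=G(u+\delta)$.

By Lemma D.1, $(\Phi^{-1}\circ G)'\ge e^{-\delta^2/8}$. Integrating over $[u,u+\delta]$ gives $G(u+\delta)\ge T_{\delta'}(G(u))$. ∎

Define $\delta_1:=2$ and $\delta_{s+1}:=\delta_se^{-\delta_s^2/8}$. The numbers $b_s:=4/\delta_s^2$ satisfy $b_1=1$ and $b_{s+1}=b_se^{1/b_s}$. Hence $b_s+1\le b_{s+1}\le b_s+1+1/b_s$, and so $s\le b_s\le s+1+\ln s$. This gives
$$\delta_s\ge\sqrt{2/s}\qquad\text{and}\qquad\sqrt s\,\delta_s\to2.\tag{5}$$

**Lemma D.3.** *In any product of $s$ finite probability spaces, let $A^+$ be the set of points that differ from a member of $A$ in at most one coordinate. Then $\mathbb P(A^+)\ge T_{\delta_s}(\mathbb P(A))$.*

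*Proof.* For $s=1$, the set $A^+$ is the whole space unless $A$ is empty. For the inductive step, slice $A$ along the last coordinate. The slice of $A^+$ at $y$ contains $(A_y)^+$, and it also contains every slice $A_{y'}$. Apply the inductive hypothesis and Lemma D.2 with $\xi=\mathbb P(A_y)$ and $M=\max_y\mathbb P(A_y)$. ∎

We now apply this to contexts. Let $s\ge s_i$, and choose children $n_1,\dots,n_s$ of $i$, with repetition allowed, such that $\bigcap_lX_{n_l}=\emptyset$. Place each $j\in V$ in the block $Y_l$, where $l$ is the first index with $j\notin X_{n_l}$. Two contexts that differ only inside $Y_l$ agree on $X_{n_l}$, so they are adjacent. Treating the blocks as coordinates, we obtain
$$\mu(N(A))\ge T_{\delta_s}(\mu(A)).\tag{6}$$

### D.2 Proof for Theorem 4.5

**Step 1: Expansion.** By concavity, $T_\delta(a)\ge2\Phi(\delta)\,a$ for $a\le1/2$. The function $2\Phi-1$ is concave on $[0,\infty)$ and vanishes at $0$. With (5) and (6), these facts give
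$$h_i\ge2\Phi\big(\sqrt{2/s_i}\big)-1\ge\frac{2\Phi(\sqrt2)-1}{\sqrt{s_i}}>\frac{0.8}{\sqrt{s_i}}.$$

**Step 2: Proof of (a).** The graphs agree by Proposition 4.2. Call a value $a$ *heavy* if some colour class of $S_a$ has measure above $1/2$. Distinct heavy values have distinct majority colours, because each value of $\hat z_i$ belongs to exactly $q^{m-1}$ captions. Choose a permutation $\sigma$ that sends each heavy value to its majority colour.

If $a$ is heavy, then by (4) its other colours have total measure at most $\varepsilon_a/h_i$.

If $a$ is not heavy, let $A$ be a union of its colour classes of largest measure subject to $\mu(A)\le1/2$. Either $A=S_a$, or another class $A'$ satisfies $\mu(A')\le\mu(A)$ and $\mu(A)+\mu(A')>1/2$. In both cases,
$$\mu(S_a)\le4\mu(A)\le4\varepsilon_a/h_i.$$

Averaging over $a$ gives $\mathrm{err}_i\le4\varepsilon/h_i$. Step 1 gives the second inequality.

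**Step 3: Proof of (b).** Let $A$ attain $h_i$. Since $h_i\le1/2$ and $\mu(A)\le1/2$,
$$1-\mu(N(A))\ge1-\tfrac32\mu(A)\ge\tfrac12\mu(A).$$
Lemma A.2 gives a fit with $\varepsilon=2h_i\mu(A)/q$ and $\mathrm{err}_i\ge\mu(A)/q$. ∎

### D.3 Proof for Theorem 4.6

**Step 1: A finite inequality.** Consider an $\varepsilon$-fit with $\varepsilon<1/2$ and in-degree at most $k$. Let $\sigma$ attain $\mathrm{err}_i$. Let $e_a$ be the measure of the contexts in $S_a$ whose colour is not $\sigma(a)$, so that $\mathrm{err}_i=(e_0+e_1)/2$.

Since $s_i\le k$, (4) and (6) give $e_a+\varepsilon_a\ge T_{\delta_k}(e_a)$.

Exactly $2^{m-1}$ captions have $\hat z_i=\sigma(a)$. Counting those in $S$ gives $(1-e_a-\varepsilon_a)+e_{1-a}\le1$. Therefore
$$e_a+\varepsilon_a\ge\max\{T_{\delta_k}(e_a),\,e_0,\,e_1\}.$$
Average over $a$ and apply Lemma D.2 to obtain
$$\mathrm{err}_i+\varepsilon\ge T_{\delta_{k+1}}(\mathrm{err}_i).\tag{7}$$

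**Step 2: Upper bound.** The errors of the two possible permutations sum to $\mu(S)$, so $\mathrm{err}_i\le1/2$. Suppose that, along a sequence $k\to\infty$, the errors of $(\lambda/\sqrt k)$-fits converge to a positive limit $\Phi(u)$, where $u\le0$. By (5) and (7), $\lambda\ge2\varphi(u)$. For $\lambda<\sqrt{2/\pi}$, this says that $u\le-\sqrt{\ln(2/(\pi\lambda^2))}$.

**Step 3: Lower bound.** Take $m=k+2$ with $k\ge3$. For $i\in\{k+1,k+2\}$ and $l\in[k]$, create a visual concept $(i,l)$ with parents $\{i\}\cup([k]\setminus\{l\})$. This graph is non-subset and has in-degree $k$.

Let $U$ count the ones among $z_1,\dots,z_k$. Fix $u\le0$ with $2\varphi(u)<\lambda$, and put $\ell:=\lfloor(k+u\sqrt k)/2\rfloor$. For large $k$, apply Lemma A.2 to concept $k+1$ with $A=\{U<\ell\}$, whose boundary is $\partial A=\{U=\ell\}$. By the de Moivre–Laplace theorem,
$$\sqrt k\,\mu(U=\ell)\to2\varphi(u)<\lambda,\qquad \min\{\mu(U<\ell),\mu(U>\ell)\}\to\Phi(u).$$
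Taking the supremum over such $u$ matches Step 2.

For regularity, give $(i,l)$ the monomials $\chi_{\{i,l+1\}}$ and $\chi_{\{i,l+1,l+2\}}$, where $l+1$ and $l+2$ are taken cyclically in $[k]$. These monomials are all distinct. A nonzero multilinear polynomial of degree at most $3$ is nonzero on at least $1/8$ of the binary cube. So the monomials and $1$ are linearly independent on $S$ once $\mu(S)>7/8$, and Lemma A.3 applies. ∎

## E Proof for Theorem 5.1

**Step 1: The graph.** A concept $i\notin K$ is isolated by its children $(i,1),\dots,(i,s)$. A concept $i\in P_l$ is isolated by $(i,l)$ together with the children $(m,l')$ for $l'\ne l$. So the graph is non-subset and $s_i\le s$.

**Step 2: The fit.** Adding $(1,\dots,1)$ changes no $u_l$, so (3) defines a permutation $\psi$ of $\Omega$. The number $U-u_l$ is a function of $y=z_{\mathrm{Pa}(i,l)}$. Hence
$$\tau_{(i,l)}(y):=y+\mathbb 1\{U-u_l<\ell\}\,(1,\dots,1)$$
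is likewise a permutation. On $S$, we have $U<\ell$ if and only if $U-u_l<\ell$. So Lemma A.1 applies.

With uniform $p(z)$, the two models have the same caption distribution and agree on captions of total probability $1-\varepsilon$. This gives the total variation bound.

**Step 3: Regularity.** Give $(i,l)$ the two monomials $\chi_{\{i,j\}}$ with $j\in P_{l+1}$, where $P_{s+1}:=P_1$. These are all distinct because $s\ge3$.

Call the pairs $P_l$ and the singletons outside $K$ *groups*. Each monomial takes one variable from each of two groups. The set $S$ is invariant under adding a constant to all concepts in one group. Averaging over that constant annihilates the monomials that meet the group and fixes the others.

Consider a linear relation on $S$ among the monomials and $1$. Averaging over all groups shows that its constant term is zero. Averaging over all but two groups leaves only the monomials that join those two.

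Every configuration of two groups extends to a point of $S$, because some remaining pair has a free $u_l$. The averaged relation therefore holds on a full product space, so its coefficients vanish. Lemma A.3 now applies.

**Step 4: The error.** Under $\mu$, each $z_i$ is uniform and independent of $U$. We have $\hat z_i=z_i+1$ on $\{U<\ell\}$ and $\hat z_i=z_i$ on $\{U>\ell\}$. For each value of $z_i$, any $\sigma$ is wrong on at least one of these events. The identity or the shift attains the stated minimum.

Now let $q=2$ and $\ell=s/2$. Then $\varepsilon=\binom s{s/2}2^{-s}\le\sqrt{2/(\pi s)}$. On $S$, the indicator $\mathbb 1\{U<\ell\}$ is a fair bit independent of $z_i$. Hence $\hat z_i$ is independent of $z_i$.

Finally, let $J\subseteq[m]$ have size $o(s)$. Under $\mu$, condition on all groups that meet $J\cup\{i\}$, and suppose that $r=o(s)$ of them are pairs. These pairs contribute $r/2+o_P(\sqrt s)$ to $U$. The rest of $U$ is an independent $\mathrm{Bin}(s-r,1/2)$ variable.

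By the central limit theorem, the conditional probability of $\{U<s/2\}$ tends to $1/2$ in probability. So every predictor of $\hat z_i$ from $z_J$ has accuracy $1/2+o(1)$. Since $\mu(S)\to1$, the same holds on $S$. ∎

## F Unequal Alphabets and Weights

**Proposition F.1.** *Let two models satisfy Condition 3.1 with arbitrary finite alphabets, possibly with different caption sets and different numbers (at least two) of textual concepts. Equip their concept spaces with positive product measures $\mu$ and $\hat\mu$, under which no value of any concept has probability above $1-\gamma$.*

*Suppose (a) and (b) of Definition 4.1 hold on a set of captions of mass at least $1-\varepsilon$ under both measures, where $\varepsilon<\gamma$. Then the graphs agree. Moreover, for each $i$, some map $\sigma$ satisfies*
$$\mu\{z\in S:\hat z_i\ne\sigma(z_i)\}\le5\sqrt{s_i}\,\varepsilon.$$
*The same holds with the two models exchanged.*

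*Proof.* If $S$ met every line in direction $i$ at most once, then $\mu(S)\le1-\gamma$. So for each $i$, the set $S$ contains two points that differ only in concept $i$.

We now use the difference sets of Zhang et al. (2026). For $z,z'\in S$, the visual concepts whose laws differ form the set $\bigcup_{j:z_j\ne z'_j}\mathrm{Ch}(j)$. By the non-subset condition, the minimal nonempty sets of this form are exactly the child sets. The same holds in the other model, so the graphs agree.

Inequalities (4) and (6) hold for every product measure. Steps 1 and 2 of Appendix D.2 therefore apply, except that $\sigma$ need not be a permutation. ∎
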